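# The Memory Cost of Online Change Rate Learning under Arbitrary Sampling Designs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Online smoothers for functional data keep $L$ vectors of summary statistics at each target point. When the measurement times follow a density, a small fixed $L$ makes them nearly as efficient as offline smoothers, for the derivatives of both the mean and the covariance. We ask what happens when the times are arbitrary and each of $n$ subjects has boundedly many measurements. For the covariance, we consider centered Gaussian curves and a first partial derivative at one off-diagonal point, near which the covariance has $p\ge2$ bounded derivatives. The best efficiency that a deterministic linear online method can guarantee over all designs, relative to the offline minimax risk for the same design, has the exact order
$$\min\{1,(L^{2p}/n)^{(p-1)/(2p-1)}\}.$$
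Thus, for $p=3$, estimating this single number with efficiency bounded away from zero takes of order $n^{1/6}$ statistics. Up to a logarithm, the same threshold holds in bits for all algorithms, including nonlinear and randomized ones. The mean behaves differently. Given its smoothness bound and the noise variance, $O(L)$ numbers achieve efficiency $1-O\{(\log L/L)^{p/3}\}$ relative to the offline working-independence minimax linear estimator, uniformly in $n$ and in the design.

**KEYWORDS** Change rate; Fixed design; Memory lower bound; Relative efficiency; Streaming functional data

## 1. Introduction

### 1.1. Offline Derivative Estimation under Irregular Designs

The derivatives of the mean and covariance functions describe how a population of curves evolves. They are commonly estimated by local polynomials (Liu and Müller 2009). Smoothing theory for functional data usually takes the measurement times to be random with a density (Zhang and Wang 2016) or to form a fine common grid (Berger and Holzmann 2024). Actual schedules can be less regular. Visits cluster at protocol times, and protocols change while a study is running.

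Offline, such irregularity can be handled one design at a time. The minimax linear estimator of Sacks and Ylvisaker (1978) and Donoho (1994) optimizes its weights for the times actually observed. Armstrong and Kolesár (2018) and Imbens and Wager (2019) use it for inference with arbitrary, possibly discrete, designs. It requires all observations to be available, because a new observation can change the weights of the old ones.

### 1.2. Online Learning with Limited Memory

Kong and Xia (2019) quantified the efficiency of recursive smoothers. Yang and Yao (2023) improved it by storing statistics for $L$ candidate bandwidths. Kong, Yu, Tong, and Wang (2026) extended this idea to derivatives with their online change rate learning (OCRL) method. Under a design density, they report asymptotic efficiency bounds of about $1-0.26/L$, relative to the offline local quadratic smoother, for both the mean and the covariance. Their power consumption data, however, lie on an hourly grid. This raises our question: can a fixed amount of memory compete with offline estimation on *every* design, and is the answer again the same for the two functions?

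The memory lower bounds of Zhang and Simon (2022) and Quan and Lin (2024) concern the estimation of an entire function. They rely on the amount of information in the output, so they do not apply to a single number. Quan and Lin leave open how the necessary memory depends on the sample size and the relative efficiency. Kpotufe and Orabona (2013) allow arbitrary input sequences but study average prediction error. Zheng and Phillips (2017) compress arbitrary data for a kernel smoother with a given bandwidth. To our knowledge, none of this literature determines the memory needed to match the offline risk at a point for each design. We make three contributions.

- For an off-diagonal covariance derivative of centered Gaussian curves, we find the best worst-design efficiency of deterministic linear online methods, up to constants, for all $n$ and $L\ge3$. With three derivatives and fixed $L$, it has order $n^{-2/5}$.
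- In the same setting, every algorithm with $o(n^{1/(2p)})$ bits has risk bounded away from zero on some designs for which the offline risk tends to zero. In contrast, $O(n^{1/(2p)}\log n)$ bits give constant efficiency on every design.
- For the mean derivative, we construct a method whose efficiency relative to the offline minimax linear weights tends to one as $L\to\infty$, uniformly over designs and sample sizes.

All three results assume a bounded number of measurements per subject. Section 2 describes the methods, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the supplementary sections at the end.

## 2. New Methods for Online Change Rate Learning

### 2.1. Model of Streaming Functional Data

Subjects arrive one at a time, and we observe
$$Y_{ij}=\mu(T_{ij})+\Phi_i(T_{ij})+e_{ij},\qquad i=1,\dots,n,\quad j=1,\dots,m_i. \tag{1}$$
Here $1\le m_i\le m$ for a fixed $m\ge2$. The $\Phi_i$ are independent copies of a centered process with covariance $\gamma$, where $\gamma(x,x)\le\tau^2$. The errors are independent of each other and of the curves, with mean zero and variance $\sigma^2>0$. The *design* $D=(T_{ij})$ is any deterministic ordered array of times in $[0,1]$. An online method learns each time only when its subject arrives.

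Fix an integer $p\ge2$; OCRL corresponds to $p=3$. The two estimation problems have separate assumptions.

**Assumption 1 (covariance).** The curves and errors are Gaussian, and $\mu=0$. The target is $\gamma^{(1,0)}(s,t)$, where $[s-r_0,s+r_0]$ and $[t-r_0,t+r_0]$ are disjoint subintervals of $[0,1]$. Let $Q$ be their product. The parameter set $\Gamma$ consists of the continuous covariances with $\gamma(x,x)\le\tau^2$ that are $C^p$ on $Q$, with all partial derivatives of orders $0,\dots,p$ bounded there by $B$.

**Assumption 2 (mean).** The target is $\mu^{(1)}(t)$, and $\mu^{(p-1)}$ is Lipschitz with constant $B$. Both $B$ and $\sigma$ are known. The design contains at least $p$ distinct times.

Positive constants $c,C$ may change from line to line. They may depend on $p,m,\sigma,\tau,B,s,t,r_0$, but never on $n$, the memory budget or the design. For a finite multiset $G$ of locations, write $\langle f,g\rangle_G=\sum_{z\in G}f(z)g(z)$ and $\|g\|_G^2=\langle g,g\rangle_G$.

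### 2.2. Online Learning for the Covariance Function

Each pair of times $(T_{ij},T_{il})\in Q$ gives a location and a raw covariance,
$$z=(T_{ij}-s,\;T_{il}-t)/r_0\in[-1,1]^2,\qquad Z=Y_{ij}Y_{il}.$$
Then $EZ=g(z)$, where $g(z)=\gamma(s+r_0z_1,t+r_0z_2)$, and the target is $\partial_1g(0)/r_0$. For $g\in C^p([-1,1]^2)$, put
$$\|g\|_*=\max_{0\le a\le p}\ \sup_{z,\,|v|=1}|\partial_v^ag(z)|.$$
For a small constant $c_0$ depending only on $p$, set
$$r=\min\Big\{1,\Big(\frac{c_0L^{2p}}{m^2n}\Big)^{1/(4p-2)}\Big\},\qquad \lambda=r^{1-p}. \tag{2}$$

Divide the root square $[-r,r]^2$ repeatedly into four equal squares, assigning shared edges by a fixed rule. A square of side $\ell$ is *full* once it holds $\lceil\lambda^2/(L\ell^{2p})\rceil$ observations. Order the squares by their distance from the origin. Break ties by putting larger squares first, and then by a fixed rule. Trees with capacities are familiar from streaming quantile summaries (Shrivastava et al. 2004). Our capacities are chosen to control the Taylor remainder.

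**Algorithm 1** (covariance). For each arriving $(z,Z)$ with $z$ in the root:

1. Descend through the squares containing $z$ to the first square $I$ that is not both stored and full.
2. If $I$ is not stored, create it and record $z$ as its *anchor*.
3. Add $\mathbf t(z)\mathbf t(z)^\top$ to $P_I$ and $\mathbf t(z)Z$ to $q_I$, where $\mathbf t(z)$ lists the $d=p(p+1)/2$ monomials of degree less than $p$.
4. If $L+1$ squares are stored, delete the last one in the order.

The locations assigned to a stored square form a *group* $G$. Let $H_Gg$ be the Taylor polynomial of $g$ of degree $p-1$ at its anchor. Choose polynomials $w_G$ of degree less than $p$ to minimize
$$\sup_{\|g\|_*\le1}\Big|\partial_1g(0)-\sum_G\langle w_G,H_Gg\rangle_G\Big|^2+\lambda^2\sum_G\|w_G\|_G^2. \tag{3}$$
The estimate is $r_0^{-1}\sum_G\langle w_G,Z\rangle_G$. The convex program (3) depends only on the stored matrices and anchors, and the estimate is a linear function of the $q_I$.

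### 2.3. Online Learning for the Mean Function

Divide the responses by $\sigma$ and use the coordinate $x=(B/\sigma)^{1/p}(T-t)$. This reduces the problem to $t=0$ and $B=\sigma=1$. We describe the method for $x\ge0$; a mirror copy handles $x<0$.

For each group $G$ we store $\sum_Gx^a$ for $a\le2p$ and $\sum_Gx^aY$ for $a<p$. These sums determine
$$\operatorname{cost}(G)=\min\{\|\pi\|_G^2:\ \pi\text{ is a monic polynomial of degree }p\}.$$
Let $r_k=2^k$, and call $A_k=(r_k,2r_k]$, $k\in\mathbb Z$, a *shell*. A *cell* is a dyadic subinterval of a shell, possibly the shell itself. Cells are ordered by their left endpoints, with longer cells first in case of ties.

A special group, the *core*, pools observations whose Taylor remainders at zero are negligible. It receives all observations at $x=0$. Other admissions are governed by counters $\hat v_k$ and an offset $\Delta$, all initially zero. At most $2p$ counters are nonzero between updates. This device is the summary of Misra and Gries (1982), with the error analysis of Berinde et al. (2010).

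**Algorithm 2** (mean, with threshold $\theta>0$). For each arriving $(x,Y)$ with $x\in A_k$:

1. If $(\hat v_k+\Delta)r_k^2+r_k^{2p}\le\theta$, add the observation to the core and add $r_k^{2p-2}$ to $\hat v_k$. If this makes $2p+1$ counters positive, subtract their minimum from each and add it to $\Delta$.
2. If the core refuses the observation, descend from $A_k$ to the first cell containing $x$ that is not both stored and full. Create this cell if necessary.
3. Add the refused observation to that cell's main group if the cost stays at most $\theta$. Otherwise, store it in the cell as a singleton group and declare the cell *full*.
4. If $L+1$ cells are stored, delete the last one in the order.

For the core, let $H_Gg$ be the Taylor polynomial of degree $p-1$ at zero. For any other group of positive cost, let $H_Gg$ interpolate $g$ at the $p$ zeros of the minimizing polynomial $\pi$. A non-core group of cost zero has at most $p$ distinct points, which its moments determine, and $H_Gg$ interpolates at these points.

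The weights again minimize (3), now with $\lambda=1$ and $\|g\|_*=\|g^{(p)}\|_\infty$. The estimate is $\sum_G\langle w_G,Y\rangle_G$, converted back to the original units. The method stores $O(L)$ numbers and does not use $n$.

## 3. Theoretical Results

### 3.1. Statistical Efficiency for the Covariance Function

For a method $A$, let $R(A,D)$ be its maximal mean squared error over $\Gamma$ on the design $D$. Let $R^*(D)$ be the infimum of this risk over all offline estimators, linear or not. Define
$$\operatorname{reff}(A,D)=R^*(D)/R(A,D).$$

Let $\mathcal A_L$ be the class of *deterministic linear online methods with $L$ statistics*. Such a method has a state in $\mathbb R^{dL}$. Each new state is a linear function of the previous state and the new subject's products $Y_{ij}Y_{il}$. The output is a linear function of the final state. The coefficients may be arbitrary deterministic functions of $n$ and of all times seen so far. This class contains Algorithm 1. For $p=3$ it also contains OCRL, run on centered curves one subject at a time with any nonrandom candidate bandwidths.

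**Theorem 1.** Under Assumption 1, for all $n\ge1$ and $L\ge3$,
$$\sup_{A\in\mathcal A_L}\ \inf_D\ \operatorname{reff}(A,D)\ \asymp\ \min\Big\{1,\Big(\frac{L^{2p}}{n}\Big)^{\frac{p-1}{2p-1}}\Big\},$$
where the infimum is over designs with $n$ subjects. Algorithm 1 attains this order while storing $O(L)$ numbers in total.

For $p=3$ the efficiency is of order $\min\{1,(L^6/n)^{2/5}\}$. No choice of candidate bandwidths can therefore give a fixed $L$ a positive guarantee over all designs. This does not conflict with the efficiency bounds of Kong et al. (2026), which concern a design density and a kernel benchmark. The guarantee for Algorithm 1 also holds at every time before $n$.

The difficult designs use only two visits per subject. In a first phase, the visit near $s$ takes place exactly at $s$. These data give no direct information on the derivative in $s$. In a second phase, that visit is slightly displaced. Differences between the phases now reveal the derivative, but the contrast needed from the first phase depends on displacements that had not yet been seen.

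### 3.2. Memory Requirement for General Algorithms

A *$b$-bit method* keeps one of $2^b$ states between subjects. It may be nonlinear and randomized, it has unlimited working space, and it may consult all past measurement times without charge.

**Theorem 2.** Suppose that Assumption 1 holds.

(i) If $1\le b\le cn^{1/(2p)}$, then every $b$-bit method $A$ has a design $D$ with $n$ subjects such that
$$R(A,D)\ge c,\qquad R^*(D)\le C\,(b^{2p}/n)^{(p-1)/(2p^2-1)}.$$

(ii) For $n\ge2$, there is a method with at most $Cn^{1/(2p)}\log n$ bits for which $\inf_D\operatorname{reff}(A,D)\ge c$.

Part (i) covers finite-precision methods with data-driven bandwidths. The covariances used to prove impossibility in Theorems 1 and 2 have rank two and are smooth on all of $[0,1]^2$. These impossibility statements therefore remain true if $\Gamma$ is restricted by imposing the derivative bounds globally.

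### 3.3. Statistical Efficiency for the Mean Function

Let $\hat\mu^{(1)}(t)=\sum\hat w_{ij}Y_{ij}$ be the offline minimax linear estimator under working independence. Its weights minimize
$$\mathcal R(w)=\sup_\mu\Big\{\sum w_{ij}\mu(T_{ij})-\mu^{(1)}(t)\Big\}^2+\sigma^2\sum w_{ij}^2, \tag{4}$$
with $\mu$ ranging over the class in Assumption 2. Let $\tilde\mu^{(1)}(t)$ be the estimate from Algorithm 2, with weights $\tilde w$.

**Theorem 3.** There is a constant $C_0\ge1$, depending only on $p$, with the following property. Let $L\ge3$ satisfy $\varepsilon=(C_0\log L/L)^{p/3}<1$, and take $\theta=\varepsilon^4/L$. Under Assumption 2, for every $n$, every design and every $\gamma$ in model (1),
$$\frac{\mathcal R(\hat w)}{\mathcal R(\tilde w)}\ge1-C\varepsilon^2
\qquad\text{and}\qquad
\frac{\sup_\mu E\{\hat\mu^{(1)}(t)-\mu^{(1)}(t)\}^2}{\sup_\mu E\{\tilde\mu^{(1)}(t)-\mu^{(1)}(t)\}^2}\ge1-C\varepsilon.$$

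For $p=3$, the second bound is $1-O(\log L/L)$. Up to the logarithm, this is the order reported for OCRL, now in finite samples and without a design density.

The difference between Theorems 1 and 3 is geometric. A hard-to-detect perturbation of the unknown function must nearly vanish wherever the data are concentrated. Locally, a nondegenerate function of one variable vanishes at boundedly many points. A function of two variables can vanish along a curve, and the data along that curve have to be resolved.

## 4. Conclusion and Discussion

The two change rates, which behave alike under random sampling, have different memory requirements under arbitrary designs. Bounded memory gives nearly full efficiency for the mean. The covariance needs of order $n^{1/(2p)}$ statistics even for constant efficiency at one point.

Several questions remain. We do not claim that the exponent in Theorem 2(i) is sharp below the threshold, or that the dependence on $L$ in Theorem 3 is optimal. We have not treated unbounded $m_i$, unknown smoothness, or covariance estimation on the diagonal or with an unknown mean. The attainability results for the covariance use the locally smooth class $\Gamma$. Finally, the constants are not optimized, and we do not bound the time needed to solve (3).

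## Supplementary Material: Proofs

### S1. Two Elementary Facts

The first fact is the usual duality for minimax linear estimation (see Donoho 1994).

**Lemma 1.** Let $V$ be a vector space with a seminorm $\|\cdot\|_*$. Let $S$ be a linear map from $V$ to a Euclidean space $E$, and let $\phi$ be a linear functional on $V$. Then
$$\min_{w\in E}\Big[\sup_{\|g\|_*\le1}|\phi(g)-\langle w,Sg\rangle|^2+|w|^2\Big]=\sup\{\phi(g)^2:\|g\|_*^2+|Sg|^2\le1\}.$$

*Proof.* The inequality $\ge$ follows from Cauchy–Schwarz. If the right side is finite, the Hahn–Banach theorem extends $(g,Sg)\mapsto\phi(g)$ to $V\times E$ without increasing its norm relative to $(\|g\|_*^2+|e|^2)^{1/2}$. The extension has the form $\psi(g)+\langle w,e\rangle$. Its squared norm is the objective at $w$. ∎

Write $[g]^2=\sum_G\|H_Gg\|_G^2$, where the sum is over the stored groups. By Lemma 1, the minimum of (3) equals
$$\Omega=\sup\{(\partial_1g(0))^2:\ \|g\|_*^2+[g]^2/\lambda^2\le1\}. \tag{5}$$

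The second fact follows from the mean value theorem for divided differences. Suppose that $|f^{(a)}|\ge\omega$ on an interval, and that $|f|\le\eta$ at $a+1$ of its points with mutual distances at least $\ell$. Then
$$\omega\le(a+1)!\,\eta\,\ell^{-a}. \tag{6}$$

### S2. Attainability in Theorem 1

In this section $\|g\|_D^2$ sums $g(z)^2$ over all pairs in $Q$, of which there are at most $m^2n$. The constants in Lemmas 2 and 3 depend only on $p$.

On a square of side $\ell$ we have $|g-H_Gg|\le(\sqrt2\ell)^p\|g\|_*/p!\le\ell^p\|g\|_*$. The remainder vanishes at the anchor, and the square holds fewer than $\lambda^2/(L\ell^{2p})$ other observations. Hence
$$\sum_G\|g-H_Gg\|_G^2\le\lambda^2\|g\|_*^2. \tag{7}$$
The raw covariances have bounded variances, and each is correlated with at most $m^2$ others. The variance of the estimate is thus at most $C\sum_G\|w_G\|_G^2$. Bounding the bias by (3), (7) and Cauchy–Schwarz gives, for Algorithm 1,
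$$R(A,D)\le C\Omega. \tag{8}$$

To compare $\Omega$ with $R^*(D)$, define for $\|g\|_*\le1$
$$\rho=\max_{0\le a<p,\ |v|=1}|\partial_v^ag(0)|^{1/(p-a)}\le1.$$
The next proof uses Vitushkin's method of counting along grid lines (see Yomdin and Comte 2004).

**Lemma 2.** There is $c_1\in(0,1/4)$ with the following property. Let $\|g\|_*\le1$ and $0<R\le c_1\rho$. In any square grid of side $\ell$, at most $C(1+R/\ell)$ squares are at distance at most $R$ from the origin and contain a point where $|g|\le5\ell^p$.

*Proof.* We may assume $\ell\le c_2R$ for a small $c_2$, since otherwise only $O(1)$ squares are within distance $R$. Let $(a,v)$ attain the maximum defining $\rho$. Let $v'$ be a unit vector at a small fixed angle from $v$. By polarization and Taylor's formula, if the angle and $c_1$ are small enough, then
$$|\partial_v^k\partial_{v'}^{a-k}g(z)|\ge\rho^{p-a}/2\qquad(0\le k\le a,\ |z|\le3R). \tag{9}$$
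If $a=0$, there are no squares to count. Suppose that $a\ge1$.

Tile the plane by parallelograms with sides $\ell v$ and $\ell v'$. Each meets $O(1)$ squares. It suffices to count the parallelograms containing a point $z$ with $|z|\le2R$ and $|g(z)|\le5\ell^p$. We claim that the boundary of each such parallelogram meets
$$F=\{|g|\le5\ell^p\}\cup\bigcup_{1\le k<a}\{\partial_v^kg=0\}.$$

Suppose that it does not. Then $g$ has constant sign and modulus greater than $5\ell^p$ on the boundary. It therefore has an interior extremum, at which $\partial_vg=0$. If $a>1$, then $\partial_vg$ has constant nonzero sign on the boundary and a zero inside, so $\partial_v^2g$ also has a zero inside. Continuing gives a zero of $\partial_v^ag$, contrary to (9).

Consider a grid line of the tiling, restricted to $|z|\le3R$. By (9) and Rolle's theorem, each $\partial_v^kg$ has at most $a$ zeros on it. By (6), the set $\{|g|\le5\ell^p\}$ cannot contain $a+1$ points of the line that are $\ell$ apart. Otherwise $\rho^{p-a}\le C\ell^{p-a}$, which is false for small $c_2$. Thus the points of $F$ on this line touch only $O(1)$ parallelograms. There are $O(R/\ell)$ such lines. ∎

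**Lemma 3.** If $\|g\|_*\le1$ and $[g]\le\lambda$, there is a function $h$ supported in $\{|z|\le1/2\}$ such that
$$\partial_1h(0)=\partial_1g(0),\qquad \|h\|_*+\|h\|_D\le C\lambda.$$

*Proof.* If $\rho=0$, take $h=0$. Otherwise, put $R=c_1\min(\rho,r)$.

*Step 1: no square within distance $R$ of the origin is ever deleted.* A parent precedes its children in the order. Hence every stored square other than the root has a stored, full parent. Once a square has been deleted, there are always $L$ stored squares that precede it. If the claim failed, at least $(L-1)/4$ stored full squares would therefore be within distance $R$ at the end.

Consider first the full squares on which $|g|>5\ell^p$ throughout. On them $|H_Gg|>4\ell^p$, so each contributes more than $16\lambda^2/L$ to $[g]^2$. There are at most $L/16$ of them.

Among the other full squares within distance $R$, at most $Cr/\ell$ have side $\ell$, by Lemma 2. Their number is also at most $m^2nL\ell^{2p}/\lambda^2$, because their groups are disjoint. Summing two geometric series over the dyadic side lengths and using (2),
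$$\sum_\ell\min\Big\{\frac{Cr}{\ell},\frac{m^2nL\ell^{2p}}{\lambda^2}\Big\}\le C(m^2nLr^{4p-2})^{1/(2p+1)}\le Cc_0^{1/(2p+1)}L.$$
Choose $c_0$ so that this is at most $L/16$. The total is then at most $L/8<(L-1)/4$, a contradiction.

*Step 2: localization.* By Step 1, every observation with $|z|\le R$ is in a stored group. By (7),
$$\sum_{|z|\le R}g(z)^2\le4\lambda^2.$$
Let $\chi$ be a smooth function with values in $[0,1]$ that equals one near zero, is supported in $\{|z|\le R\}$, and has derivatives of order $k$ bounded by $CR^{-k}$. There are three cases.

- If $\rho\le r$, take $h=\chi g$. Derivatives of $g$ of order $a$ are $O(\rho^{p-a})$ on the support of $\chi$, so $\|h\|_*\le C$.
- If $\rho>r$ and $|g(0)|\le2r$, again take $h=\chi g$. Now $|g|\le3r$ on the support, so $\|h\|_*\le Cr^{1-p}=C\lambda$.
- If $\rho>r$ and $|g(0)|>2r$, take $h(z)=\chi(z)z_1\partial_1g(0)$. Then $\|h\|_*\le C\lambda$, and $|h|\le r\le|g|$ on the support.

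In every case $|h|\le|g|$ on $\{|z|\le R\}$ and $h=0$ elsewhere. Hence $\|h\|_D\le2\lambda$. ∎

**Lemma 4.** If $h$ is supported in $\{|z|\le1/2\}$ and $\|h\|_*+\|h\|_D\le1$, then $R^*(D)\ge c\,(\partial_1h(0))^2$.

*Proof.* Let $W$ be Brownian motion on $[-1,1]$ with $W(-1)=0$. Let $\zeta$ be a fixed continuous function equal to one on $[-1/2,1/2]$ and zero at $\pm1$. For $x,y\in[-1,1]$, define
$$\Phi_\pm(s+r_0x)=\alpha\zeta(x)W(x),\qquad \Phi_\pm(t+r_0y)=\pm\alpha\int_{-1}^1\partial_1h(u,y)\,dW(u),$$
and set $\Phi_\pm=0$ elsewhere. On $Q$, the rescaled covariances are $\pm\alpha^2h$. Both covariances belong to $\Gamma$ for a small constant $\alpha>0$.

The covariance matrices $\Sigma_\pm$ of the whole sample are at least $\sigma^2I$. They differ only at pairs in $Q$ and their transposes. The sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}\{(\Sigma_+-\Sigma_-)(\Sigma_-^{-1}-\Sigma_+^{-1})\}\le\frac{\|\Sigma_+-\Sigma_-\|_F^2}{2\sigma^4}\le C\|h\|_D^2\le C.$$
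The two targets differ by $2\alpha^2|\partial_1h(0)|/r_0$. Le Cam's two-point bound proves the lemma. ∎

Lemmas 3 and 4, together with (5), give $\Omega\le C\lambda^2R^*(D)$. By (8),
$$\operatorname{reff}(A,D)\ge c\lambda^{-2}=cr^{2p-2}$$
for every design. This is the order in Theorem 1.

### S3. Impossibility in Theorem 1 and Proof of Theorem 2

**The designs.** Let $J$ be a positive multiple of $2(p-1)$ with $J^{2p}\le n$. In this section put
$$r=(J^{2p}/n)^{1/(4p-2)},\qquad\delta=(r/J)^p,\qquad N=\lfloor n/(2J)\rfloor,\qquad y_j=(j-\tfrac12)r/J.$$
Note that $n\delta^2=r^{2-2p}$. For $u\in[-1,1]^J$, the design $D_u$ has two phases.

- Phase one has $N$ subjects at each rescaled pair of times $(0,y_j)$, $j=1,\dots,J$.
- Phase two has $N$ subjects at each pair $(\delta u_j,y_j)$.

Any remaining subjects come last and are measured once, at $s$. Phase one does not depend on $u$.

**Lemma 5.** If $|u_j|=1$ for at least $J/2$ indices, then $R^*(D_u)\le Cr^{2p-2}$.

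*Proof.* For each such $j$, subtract the average raw covariance of phase one from that of phase two, and divide by $\delta u_j$. These quotients are independent. Uniformly over $\Gamma$, they have means $\partial_1g(0,y_j)+O(\delta)$ and variances $O\{1/(N\delta^2)\}$.

List $J/2$ such indices as $j_1<j_2<\cdots$, and let $k=J/(2p-2)$. For each $i\le k$, use the $p-1$ indices $j_i,j_{i+k},\dots,j_{i+(p-2)k}$ to extrapolate the quotients to $y=0$ by Lagrange interpolation. The nodes lie in $[0,r]$ and are at least $r/(2p-2)$ apart, so the weights are bounded. Since $\partial_1g(0,\cdot)$ has a bounded derivative of order $p-1$, the bias is $O(r^{p-1}+\delta)=O(r^{p-1})$.

The average of these $k$ independent estimates has variance $O\{1/(n\delta^2)\}=O(r^{2p-2})$. ∎

**The covariances.** Let $\psi$ be a smooth function supported in $(-1/2,1/2)$, with $\psi(0)=1$. Put
$$U(y)=\sum_ju_j\psi\{J(y-y_j)/r\}.$$
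The derivatives of $\delta U$ up to order $p$ are bounded by a constant. For $\vartheta=\pm1$ and independent standard normal variables $\xi_1,\xi_2$, define
$$\Phi(s+r_0x)=\alpha(\xi_1x+\xi_2),\qquad\Phi(t+r_0y)=\vartheta\alpha\{\xi_1-\xi_2\delta U(y)\}.$$
Join the two pieces by a fixed smooth partition of unity. For a small constant $\alpha$, the resulting covariance belongs to $\Gamma$ and satisfies the derivative bounds on all of $[0,1]^2$. On $Q$ it is
$$g_\vartheta(x,y)=\vartheta\alpha^2\{x-\delta U(y)\}.$$

The target equals $\vartheta\alpha^2/r_0$. The covariance at site $j$ is $-\vartheta\alpha^2\delta u_j$ in phase one and zero in phase two. The marginal variances do not depend on $\vartheta$. Consequently, *the responses after phase one have the same law for both values of $\vartheta$.*

**Completion of the proof of Theorem 1.** Fix $A\in\mathcal A_L$ and take $J=2(p-1)dL$. If $J^{2p}>n$, the bound $\operatorname{reff}\le1$ suffices.

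Otherwise, the difference between the expected states under $\vartheta=\pm1$ at the end of phase one is $\mathbf Mu$. Here $\mathbf M$ is a $dL\times J$ matrix that does not depend on $u$. Choose $u$ to be a vertex of the polytope
$$\{u\in[-1,1]^J:\mathbf Mu=0\}.$$
At least $J-dL\ge J/2$ of its coordinates equal $\pm1$.

On $D_u$, linearity implies that the output has the same expectation under both hypotheses. Its bias under one of them is therefore at least $\alpha^2/r_0$, and $R(A,D_u)\ge c$. Lemma 5 gives
$$\operatorname{reff}(A,D_u)\le Cr^{2p-2}\le C(L^{2p}/n)^{(p-1)/(2p-1)}.\qquad∎$$

**Proof of Theorem 2(i).** Let $C_1$ be a large constant. Take $J$ to be the smallest positive multiple of $2(p-1)$ for which $Jr^{2p-2}\ge C_1b$. When $b^{2p}/n$ is small enough, solving this inequality gives
$$J^{2p}/n\le C(b^{2p}/n)^{(2p-1)/(2p^2-1)}\le1.$$
Lemma 5 then gives the stated bound on $R^*(D_u)$ for every $u\in\{\pm1\}^J$.

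For the online risk we use a strong data processing argument, as in distributed estimation (Braverman et al. 2016). Draw $u\in\{\pm1\}^J$ and $\vartheta$ uniformly and independently, and put $v=\vartheta u$. Let $X_j$ denote the phase-one responses at site $j$, and let $S$ be the state after phase one. All mutual informations below are conditional on the method's random seed.

The pairs $(v_j,X_j)$ are independent. Given $v_j$, the standardized data $X_j$ consist of $N$ bivariate normal pairs with correlation $-v_j\varrho$. Here $\varrho\asymp\delta$, and $\varrho\le1/2$ for small $\alpha$. Put $\eta=N\varrho^2$. Then
$$\eta\le\frac{C}{Jr^{2p-2}}\le\frac{C}{C_1b}\le1,\qquad N\varrho\ge\frac{c\sqrt n}{J}\ge c,$$
with constants that do not depend on $C_1$.

The posterior mean is $f_j=E(v_j\mid X_j)=\tanh\Lambda_j$, where $\Lambda_j$ is $-\varrho/(1-\varrho^2)$ times the sum of the $N$ standardized products. Given $v_j$, the mean of $\Lambda_j$ has modulus at most $2\eta$. Bernstein's inequality and $N\varrho\ge c$ yield
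$$P(|\Lambda_j|>x)\le Ce^{-cx^2/\eta}\qquad(0\le x\le1).$$
The variable $f_j$ is centered and satisfies $|f_j|\le\min(1,|\Lambda_j|)$. Hence $Ee^{af_j}\le e^{C\eta a^2}$ for all real $a$.

Let $V$ be conditionally independent of $v_j$ given $X_j$. Bounding relative entropy by the chi-squared divergence, and then using the Donsker–Varadhan inequality, we obtain
$$I(v_j;V)\le E\{E(f_j\mid V)^2\}\le C\eta\,I(X_j;V).$$
Apply this with $V=(S,X_{<j})$. Given $X_{<j}$, the signs $v_{<j}$ are independent of $(v_j,S)$. The chain rule therefore gives
$$I(v;S)\le\sum_jI(v_j;S,X_{<j})\le C\eta\sum_jI(X_j;S\mid X_{<j})\le C\eta b\le C/C_1.$$

Given $u$, the later responses carry no information on $\vartheta$. Thus
$$I(\vartheta;\text{output}\mid u)\le I(\vartheta;S\mid u)\le I(v;S)\le C/C_1.$$
For large $C_1$, Pinsker's inequality shows that there is a fixed $u$ for which the two laws of the output have total variation distance at most $1/2$. The two-point bound gives $R(A,D_u)\ge c$. ∎

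**Proof of Theorem 2(ii).** Use Algorithm 1 with $L=\lceil Cn^{1/(2p)}\rceil$, so that $r=\lambda=1$ in (2). Before each update, clip $Z$ to $[-n,n]$, and round $Z$ and the coordinates of $z$ to multiples of $1/n$. Call the rounded design $D'$.

Each processed response equals $g(z')+(Z-EZ)$ plus a perturbation, where $z'$ is the rounded location. Since $g$ is Lipschitz and $EZ^4\le C$, the vector of perturbations has expected squared norm $O(1)$. Thus (8) still holds, with $\Omega$ computed on $D'$.

Lemma 3 applies to $D'$, and its function $h$ satisfies $\|h\|_D\le\|h\|_{D'}+C\|h\|_*$. Lemma 4 then gives $\Omega\le CR^*(D)$.

A full square satisfies $\ell^{-2p}\le m^2nL$, so the tree has depth $O(\log n)$. Every address, anchor and sum is stored exactly in $O(\log n)$ bits. ∎

### S4. Proof of Theorem 3

We use the units of Section 2.3 and extend functions to $\mathbb R$ without increasing $\|g^{(p)}\|_\infty$. Now $\|g\|_D^2$ sums over all measurement times. Until Step 3, constants depend only on $p$, and not on $C_0$.

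The first lemma shows that a group of small cost can be summarized accurately, while a group of large cost constrains the function nearby. For a cell $I=(u,u+\ell]$, put $I^-=(u-\ell,u]$. Note that $I^-\subset(0,u]$.

**Lemma 6.** Let $\|h^{(p)}\|_\infty\le1$, and let $G$ be a multiset in a cell $I$ of length $\ell$. Then $\|h-H_Gh\|_G^2\le\operatorname{cost}(G)$. If $\operatorname{cost}(G)>\theta$, then
$$\sup_{I^-}|h|\le C\ell^p(1+\|h\|_G/\sqrt\theta).$$

*Proof.* The case of zero cost is immediate. Otherwise, let $\pi_0,\dots,\pi_p$ be the monic orthogonal polynomials on $G$. Their zeros are simple and lie in $I$, and $\pi_p$ attains the cost. The interpolation remainder satisfies $|h-H_Gh|\le|\pi_p|$, which proves the first assertion.

On $I^-$ we have $|\pi_a|\le(2\ell)^a$. Also,
$$\|\pi_p\|_G\le\|(x-u)^{p-a}\pi_a\|_G\le\ell^{p-a}\|\pi_a\|_G.$$
Expanding $H_Gh$ in the $\pi_a$ gives $|H_Gh|\le C\ell^p\|H_Gh\|_G/\|\pi_p\|_G$ on $I^-$. Finally, use $\|H_Gh\|_G\le\|h\|_G+\|\pi_p\|_G$ and $\|\pi_p\|_G>\sqrt\theta$. ∎

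For $\|h^{(p)}\|_\infty\le1$, put $\rho(x)=\max_{a<p}|h^{(a)}(x)|^{1/(p-a)}$. By Taylor's formula, there is $c_3\in(0,1)$ such that, on $[x,x+c_3\rho(x)]$,
$$|h^{(k)}|\le2\rho(x)^{p-k}\ \text{ for all }k<p,\qquad |h^{(a)}|\ge\tfrac12\rho(x)^{p-a}\ \text{ for a maximizing }a. \tag{10}$$

**Lemma 7.** Suppose that $\|h^{(p)}\|_\infty\le1$ and $\rho_0=\rho(0)>0$. For each integer $M\ge1$, there are $R\le2^M\rho_0$ and a smooth $\chi:[0,\infty)\to[0,1]$, equal to one near zero and to zero on $[R,\infty)$, such that
$$\|(\chi h)^{(p)}\|_\infty\le1+Ce^{-cM},\qquad\int_0^R|h|^{-1/p}\le CM.$$

*Proof.* Set $x_0=0$, $\rho_j=\rho(x_j)$, $x_{j+1}=x_j+c_3\rho_j$ and $R=x_M$. By (10), $\rho_j/2\le\rho_{j+1}\le2\rho_j$, which bounds $R$.

For $\eta\le1$, (6) and (10) show that the subset of $[x_j,x_{j+1}]$ where $|h|\le\eta\rho_j^p$ has length at most $C\eta^{1/(p-1)}\rho_j$. Since $1/p<1/(p-1)$, summing over dyadic $\eta$ gives $\int_{x_j}^{x_{j+1}}|h|^{-1/p}\le C$.

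On $[x_j,x_{j+1}]$, let $\chi$ fall from $1-d_j$ to $1-d_{j+1}$ as a rescaled copy of a fixed smooth step that is flat near its ends. The Leibniz rule and (10) give
$$|(\chi h)^{(p)}|\le1-d_j+C_2(d_{j+1}-d_j).$$
Take $d_j=\zeta\{(1+1/C_2)^j-1\}$, with $\zeta$ chosen so that $d_M=1$. The right side then equals $1+\zeta$, and $\zeta\le Ce^{-cM}$. ∎

**The core.** Let $n_k$ be the number of core observations in $A_k$, and put $v_k=n_kr_k^{2p-2}$. The update rule gives $\hat v_k\le v_k\le\hat v_k+\Delta$. Each subtraction affects $2p+1$ counters, so it affects an index outside any given set $F$ of at most $2p$ indices. Consequently,
$$n_kr_k^{2p}\le\theta,\qquad\Delta\le\sum_{j\notin F}v_j. \tag{11}$$

Let $T\ne0$ be a polynomial of degree less than $p$, with $\rho_0$ defined from its derivatives at zero. We divide the shells into three kinds. A shell is *outer* if it is not contained in $(0,c_3\rho_0]$. Any other shell is *regular* if $|T(x)|\ge c_4\rho_0x^{p-1}$ throughout it, and *exceptional* otherwise.

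**Lemma 8.** For small $c_4$, there are at most $2p$ exceptional shells. Moreover,
$$\sum_{\rm core}|T(x)|x^p\le C\sqrt\theta\,\|T\|_{\rm core}.$$

*Proof.* Let $a$ be the maximizing index in (10) at zero. If more than $2p$ shells were exceptional, we could choose $a+1$ points violating the regularity bound, with successive ratios at least two. The divided difference of $T$ at these points would have modulus at most $(a+1)2^ac_4\rho_0^{p-a}$. For small $c_4$ this contradicts (10).

The second assertion is trivial if $\|T\|_{\rm core}=0$. Otherwise, rescale $T$ so that $\|T\|_{\rm core}^2=\theta$, and classify the shells for this $T$. On regular shells $x^p\le C|T|$, so they contribute $O(\theta)$. Exceptional shells contribute $O(\theta)$ by Cauchy–Schwarz and (11). On outer shells $|T|\le C\rho_0x^{p-1}$, so they contribute at most $C\theta\sum_{\rm outer}\rho_0/r_k=O(\theta)$. ∎

**Proof of Theorem 3.** Let $\|g^{(p)}\|_\infty\le1$. By Lemmas 6 and 8, replacing $H_Gg$ by $g$ changes the expression inside the supremum in (3) by at most $C\sqrt{L\theta}\,\|w\|=C\varepsilon^2\|w\|$ before squaring. Therefore
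$$\mathcal R(\tilde w)\le(1+C\varepsilon^2)\Omega. \tag{12}$$

To bound $\Omega$, take $g$ with $\|g^{(p)}\|_\infty^2+[g]^2\le1$ and $g'(0)\ne0$. Put $\beta=\max(\|g^{(p)}\|_\infty,\varepsilon)$ and $h=g/\beta$, so that $[h]\le1/\varepsilon$. Apply Lemma 7 with $M=\lceil C\log L\rceil$, chosen so that its derivative bound is at most $1+L^{-p}\le1+\varepsilon^2$. Classify the shells using the Taylor polynomial $T$ of $h$ at zero.

*Step 1: no cell with left endpoint below $R$ is deleted.* Otherwise, $L$ stored cells have left endpoints below $R$. Each is either a shell or a child of a stored full cell. Thus
$$L\le\#\{\text{stored shells}\}+2\,\#\{\text{stored full cells}\}. \tag{13}$$

At most $L/8$ full cells contribute more than $8/(L\varepsilon^2)$ to $[h]^2$. For each of the others, the union of its two groups has cost greater than $\theta$. Lemma 6 then gives $\sup_{I^-}|h|\le C\varepsilon^{-3}|I|^p$. A given $x$ belongs to at most one $I^-$ of each dyadic length. The number of these cells is therefore
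$$\int_0^R\sum_{I:\,x\in I^-}|I|^{-1}\,dx\le C\varepsilon^{-3/p}\int_0^R|h|^{-1/p}\le CL/C_0.$$

There are $O(\log L)$ outer or exceptional shells with left endpoint below $R$. To count the stored regular shells, observe that
$$\sum_{\rm regular}v_j\le C[h]^2/\rho_0^2,\qquad\sum_{\rm outer}v_j\le\sum_{\rm outer}\theta/r_j^2\le C/\rho_0^2.$$
The $v_j$ increase with time. Taking $F$ in (11) to be the exceptional set shows that $\hat v_k+\Delta\le C/(\varepsilon\rho_0)^2$ at all times, for every regular $k$.

A shell is stored only after the core refuses one of its observations. For a stored regular shell, it follows that either $r_k\ge c\varepsilon\sqrt\theta\rho_0$ or $r_k^{2p}>\theta/2$. In the second case, a point $x$ of its main group satisfies
$$c\rho_0r_k^{p-1}-Cr_k^p\le|h(x)|\le[h]+\sqrt\theta\le2/\varepsilon,$$
which again gives $r_k\ge c\varepsilon\sqrt\theta\rho_0$. Since $\varepsilon\ge L^{-p/3}$, there are $O(\log L)$ stored regular shells.

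Finally, $\varepsilon<1$ implies $\log L<L/C_0$. Hence (13) gives $L\le L/4+CL/C_0$, which is impossible for large $C_0$.

*Step 2: comparison with the full sample.* By Step 1, all observations in $[0,R)$ belong to stored groups. On the core, $|h-T|\le x^p$. On regular shells with $r_k\le\varepsilon^2\rho_0$, this is at most $C\varepsilon^2|T|$. Only $O(\log L)$ other shells meet $(0,R)$. By (11), each of them contributes $O(\theta)$ to the sum of squared remainders. The groups in cells contribute at most $L\theta$ in total.

Repeat the construction on the negative half-line and join the two cutoffs. We obtain
$$\|\chi h\|_D\le(1+C\varepsilon^2)[h]+C\varepsilon^2.$$
Multiplying by $\beta\le1$, and using $\beta^2\le\|g^{(p)}\|_\infty^2+\varepsilon^2$, gives
$$\|(\chi g)^{(p)}\|_\infty^2+\|\chi g\|_D^2\le1+C\varepsilon^2.$$
Since $(\chi g)'(0)=g'(0)$, Lemma 1 applied to (4) yields $g'(0)^2\le(1+C\varepsilon^2)\mathcal R(\hat w)$. Together with (5) and (12), this proves the first inequality of the theorem.

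*Step 3: within-subject correlation.* The function $\mathcal R(w)-\|w\|^2$ is convex, and $\hat w$ minimizes $\mathcal R$. Hence
$$\|\tilde w-\hat w\|^2\le\mathcal R(\tilde w)-\mathcal R(\hat w)\le C\varepsilon^2\mathcal R(\hat w).$$
The maximal mean squared error of weights $w$ in model (1) is $\mathcal R(w)+w^\top\Sigma w$, where $0\preceq\Sigma\preceq(m\tau^2/\sigma^2)I$ in the present units. Since $\|\hat w\|^2\le\mathcal R(\hat w)$,
$$|\tilde w^\top\Sigma\tilde w-\hat w^\top\Sigma\hat w|\le C\|\tilde w-\hat w\|\,\|\tilde w+\hat w\|\le C\varepsilon\,\mathcal R(\hat w).$$
This proves the second inequality. ∎

## References

Armstrong, T. B., and Kolesár, M. (2018), "Optimal Inference in a Class of Regression Models," *Econometrica*, 86, 655–683.

Berger, M., and Holzmann, H. (2024), "Optimal Rates for Estimating the Covariance Kernel from Synchronously Sampled Functional Data," arXiv:2407.13641.

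Berinde, R., Indyk, P., Cormode, G., and Strauss, M. J. (2010), "Space-Optimal Heavy Hitters with Strong Error Bounds," *ACM Transactions on Database Systems*, 35(4).

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016), "Communication Lower Bounds for Statistical Estimation Problems via a Distributed Data Processing Inequality," in *Proceedings of STOC*.

Donoho, D. L. (1994), "Statistical Estimation and Optimal Recovery," *The Annals of Statistics*, 22, 238–270.

Imbens, G., and Wager, S. (2019), "Optimized Regression Discontinuity Designs," *Review of Economics and Statistics*, 101, 264–278.

Kong, D., Yu, P., Tong, T., and Wang, W. (2026), "Online Change Rate Learning for Functional Data," *Journal of the American Statistical Association*, doi:10.1080/01621459.2026.2687693.

Kong, E., and Xia, Y. (2019), "On the Efficiency of Online Approach to Nonparametric Smoothing of Big Data," *Statistica Sinica*, 29, 185–201.

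Kpotufe, S., and Orabona, F. (2013), "Regression-Tree Tuning in a Streaming Setting," in *Advances in Neural Information Processing Systems*, 26.

Liu, B., and Müller, H. G. (2009), "Estimating Derivatives for Samples of Sparsely Observed Functions, with Application to Online Auction Dynamics," *Journal of the American Statistical Association*, 104, 704–717.

Misra, J., and Gries, D. (1982), "Finding Repeated Elements," *Science of Computer Programming*, 2, 143–152.

Quan, M., and Lin, Z. (2024), "Optimal One-Pass Nonparametric Estimation Under Memory Constraint," *Journal of the American Statistical Association*, 119; arXiv:2208.08668.

Sacks, J., and Ylvisaker, D. (1978), "Linear Estimation for Approximately Linear Models," *The Annals of Statistics*, 6, 1122–1137.

Shrivastava, N., Buragohain, C., Agrawal, D., and Suri, S. (2004), "Medians and Beyond: New Aggregation Techniques for Sensor Networks," in *Proceedings of SenSys*.

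Yang, Y., and Yao, F. (2023), "Online Estimation for Functional Data," *Journal of the American Statistical Association*, 118, 1630–1644.

Yomdin, Y., and Comte, G. (2004), *Tame Geometry with Application in Smooth Analysis*, Berlin: Springer.

Zhang, T., and Simon, N. (2022), "A Sieve Stochastic Gradient Descent Estimator for Online Nonparametric Regression in Sobolev Ellipsoids," *The Annals of Statistics*, 50; arXiv:2104.00846.

Zhang, X., and Wang, J.-L. (2016), "From Sparse to Dense Functional Data and Beyond," *The Annals of Statistics*, 44, 2281–2321.

Zheng, Y., and Phillips, J. M. (2017), "Coresets for Kernel Regression," in *Proceedings of KDD*, 645–654.
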